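\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\X}{\bm X}\newcommand{\Y}{\bm Y}\newcommand{\Z}{\bm Z}
\newcommand{\F}{\bm F}\newcommand{\B}{\bm B}\newcommand{\U}{\bm U}
\newcommand{\Q}{\bm Q}\newcommand{\I}{\bm I}\newcommand{\W}{\bm W}
\newcommand{\V}{\bm V}\newcommand{\G}{\bm G}
\newcommand{\Gam}{\bm\Gamma}\newcommand{\Lam}{\bm\Lambda}
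\newcommand{\bbeta}{\bm\beta}\newcommand{\beps}{\bm\varepsilon}
\newcommand{\bb}{\bm b}\newcommand{\bh}{\bm h}\newcommand{\be}{\bm e}
\newcommand{\bv}{\bm v}\newcommand{\by}{\bm y}

\begin{document}
\allowdisplaybreaks

\title{\bf Exact minimax error of high-dimensional partially linear regression with latent factors and Gaussian loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an $s$-sparse coefficient vector in a partially linear model whose $p$ covariates share $K$ latent factors. For fixed $K$, Shi, Hao, Tang and Guo bounded the squared error of a factor-adjusted Lasso by $s(\log p)/n$. For Gaussian loadings and errors and independent standard Gaussian idiosyncratic components, we find the minimax squared error in probability, including its leading constant. The factors may be arbitrary in number, strength and trajectory, provided that an effective dimension is much larger than $s$. The error solves a log-determinant equation from which the $s$ largest eigenvalues are deleted. Once $K$ exceeds an explicit multiple of $s$, the minimax rate can be smaller than the Lasso rate by a power of $p$, and estimators that project the factors out of the response cannot attain it. The optimal estimator requires $s$ and a search over all supports. For deterministic loadings and sub-Gaussian data with $K=O\{s\log(ep/s)\}$, we also show that an unadjusted Lasso has squared error of order $s\log(ep/s)/n$ whenever this quantity tends to zero and the nonparametric component has smoothness above $1/2$.
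\end{abstract}

\section{Introduction}

Large panels of covariates, such as gene expression profiles, often move together because a smaller number of unobserved variables drives them. The response may also depend nonlinearly on a variable such as age. For data of this kind, \citet{shi} proposed the factor-adjusted sparse partially linear model (FAPLM),
\begin{align}
Y&=\bm u^\top\bbeta_0+\bm f^\top\bm\varphi_0+g_0(Z)+\varepsilon,\qquad \bm\varphi_0=\B^\top\bbeta_0,\label{model}\\
\text{with}\quad \bm x&=\B\bm f+\bm u.\label{factor}
\end{align}
We observe $(Y,\bm x,Z)$ on $n$ units, where $\bm x\in\mathbb R^p$ and $Z\in[0,1]$. The factors $\bm f\in\mathbb R^K$, the loadings $\B$, the idiosyncratic component $\bm u$ and the function $g_0$ are unknown. The error has variance $\sigma^2$, and $\bbeta_0$ has at most $s\ge1$ nonzero entries. Throughout,
\[
H=s\log(ep/s).
\]

The estimator of \citet{shi} removes the leading principal components and fits a Lasso together with $M_n$ B-splines. Their Theorem 4.1 gives $\ell_2$ and $\ell_1$ errors of order $\lambda\sqrt s$ and $\lambda s$, with $\lambda\asymp\sqrt{(\log p)/n}$. Its conditions include a fixed number of pervasive factors, sub-Gaussian data, bounded $\|\bbeta_0\|_\infty$, smoothness $r\ge1.5$ of both $g_0$ and $\E(\bm u\mid Z)$, $(\log p)^{12}=O(n)$, and
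\[
s=o\big\{\sqrt n/\log p+\sqrt{n/(M_n\log p)}\big\}.
\]
The benchmark there is the minimax rate for regression without factors. We ask what the minimax error of \eqref{model}--\eqref{factor} itself is. The two can differ, because $\bm\varphi_0=\B^\top\bbeta_0$ supplies $K$ linear measurements of $\bbeta_0$.

The question connects two lines of work. The first obtains Lasso-type rates in partially linear models \citep{muller,zhu,han,yu} and in factor-augmented regression \citep{kneip,fan}. In the latter, $\bm\varphi_0$ is a free parameter and says nothing about $\bbeta_0$. The second concerns the limits of sparse linear regression. The rate $H/n$ is established in \citet{raskutti} and \citet{bellec}, and \citet{verzelen} shows that the risk can grow exponentially in $H/n$. For isotropic Gaussian designs with $s/p\to0$ and $s\log p=o(n)$, \citet{su} obtain the exact error $2\sigma^2s\log(p/s)/n$ in probability; \citet{guo} obtain it in expectation. \citet{reeves} identify an all-or-nothing threshold for binary coefficients, and \citet{chaabouni} give sufficient conditions for support recovery from observations of mixed quality. \citet{kotekal} study the effect of correlation on sparse estimation in a sequence model. These results do not determine the minimax error for real coefficients under a factor design with growing $K$.

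Our contributions are the following.
\begin{itemize}
\item For Gaussian $\B$, $\bm u$ and $\varepsilon$ (Assumption \ref{as:gauss}), we determine the minimax squared error up to a factor $1+o(1)$, for every factor trajectory whose effective dimension is much larger than $s$ (Theorem \ref{th:exact}). A condition of order $s$ on the effective dimension gives the rate (Theorem \ref{th:rate}). The estimator does not use $K$, the factor strengths or $\sigma$, and its guarantee needs only a finite error variance.
\item For independent standard Gaussian factors, loadings of variance $\theta$, $p/s\to\infty$ and $H=o(n)$, the error is $\sigma^2R/n$, where
\begin{equation}\label{eq:R}
R+(K-s)_+\log(1+\theta R)=2s\log(ep/s).
\end{equation}
This is exact if $(R+K)/s\to\infty$. It is the correct order if $s\to\infty$ and $K\ge(1+c)s$ (Corollary \ref{cor}). Factor-adjusted estimators cannot improve on the order $H/n$ (Proposition \ref{pr:adjust}). For instance, with $s\sim\sqrt p$, $K=5s$ and $\theta=1$, their error is at least of order $p^{1/2}(\log p)/n$, while the minimax rate is $p^{1/4}/n$.
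\item For deterministic loadings and sub-Gaussian data, a Lasso without factor adjustment satisfies the bounds of \citet{shi} with $\log(ep/s)$ in place of $\log p$, in the whole range $H=o(n)$ and for $K=O(H)$. With independent sub-Gaussian loadings and $K\ge CH$, it gains a further factor $1+\theta K$ in squared error (Theorem \ref{th:lasso} and Remark \ref{rem:fast}).
\end{itemize}

Section \ref{sec:method} constructs the estimators, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses what remains open. The Supplementary Material contains all proofs.

\medskip\noindent
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathbb F}$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. An index set used as a subscript selects entries of a vector or columns of a matrix. Let $\Theta_s=\{\bbeta\in\mathbb R^p:\|\bbeta\|_0\le s\}$. Limits are taken as $p\to\infty$, and all quantities not declared fixed may depend on $p$. The relation $a\sim b$ between sequences means $a/b\to1$. The positive constants $c,C$ may change from line to line.

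\section{Methodology}\label{sec:method}

\subsection{Reformulation of FAPLM}

Stacking the observations gives $\X=\F\B^\top+\U$ and $\Y=\X\bbeta_0+\bm g+\beps$, where $\bm g=(g_0(Z_i))_{i\le n}$. Let $\bm\Pi$ be the $n\times M_n$ matrix of B-splines with quasi-uniform knots, evaluated at $\Z=(Z_i)_{i\le n}$. Let the columns of $\Q\in\mathbb R^{n\times N}$ be an orthonormal basis of the orthogonal complement of the range of $\bm\Pi$. Then $N\ge n-M_n$. We allow $M_n=0$, in which case $\Q=\I_n$. Writing a tilde for multiplication by $\Q^\top$, we obtain
\begin{equation}\label{eq:proj}
\tilde\Y=\tilde\X\bbeta_0+\tilde{\bm g}+\tilde\beps .
\end{equation}

If $g_0$ lies in a fixed H\"older ball $\mathcal H_r$ of order $r$ centered at zero, and the spline order is at least $r$, then the uniform approximation error is $O(M_n^{-r})$ \citep{schumaker}. Thus, for $r>1/2$,
\begin{equation}\label{eq:spline}
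M_n=\lceil n^{1/(2r)}\rceil\quad\text{gives}\quad M_n=o(n)\quad\text{and}\quad\|\tilde{\bm g}\|^2=O(1).
\end{equation}

\subsection{Factor spectrum estimation}

The factors enter our procedure through a single number. Suppose $\min(N,p)>s$, and let $\hat\gamma_1\ge\dots\ge\hat\gamma_N$ be the eigenvalues of $\tilde\X\tilde\X^\top/p$. Define $\hat\Psi$, $\hat\tau$ and $\hat\mu$ by
\begin{equation}\label{eq:hat}
\hat\Psi(t)=\sum_{i=s+1}^N\log(1+t\hat\gamma_i),\qquad \hat\Psi(\hat\tau)=2H,\qquad \hat\mu=\hat\Psi'(\hat\tau).
\end{equation}
The slope $\hat\mu$ will convert residual sums of squares into squared distances.

\subsection{Aggregated and regularized estimation}

For each $S\subset\{1,\dots,p\}$ with $|S|=s$, let $\bb^S\in\mathbb R^p$ be the least squares estimator in \eqref{eq:proj} supported on $S$, and let $\RSS_S=\|\tilde\Y-\tilde\X\bb^S\|^2$. For a constant $a>1$, give $S$ the squared radius
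\begin{equation}\label{eq:radius}
q_S=\max_{|S'|=s}\Big\{\|(\bb^S-\bb^{S'})_S\|^2-\frac a{\hat\mu}(\RSS_{S'}-\RSS_S)\Big\}.
\end{equation}
Note that the distance is measured on the coordinates in $S$ only. Let $\hat w$ maximize
\[
\Phi(w)=\sum_Sw_S(\|\bb^S\|^2-q_S)-\Big\|\sum_Sw_S\bb^S\Big\|^2
\]
over probability vectors $w$. The aggregated estimator is
\begin{equation}\label{eq:est}
\hat\bbeta_a=\sum_S\hat w_S\bb^S .
\end{equation}
All maximizers give the same estimator, since the squared norm is strictly convex. Lemma \ref{lem:center} shows that $\|\hat\bbeta_a-\bb^S\|^2\le q_S$ for every $S$ at once. It is therefore enough to bound the radius of the true support.

The geometry behind that lemma is classical \citep{jung,kirszbraun}. Radii built from pairwise comparisons appear in \citet{birge}, and $\Phi$ resembles the $Q$-aggregation criterion of \citet{dai}.

We also study the Lasso without factor adjustment,
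\begin{equation}\label{eq:lasso}
\hat\bbeta^{\rm L}\in\mathop{\arg\min}_{\bbeta\in\mathbb R^p}\Big\{\frac1{2n}\|\tilde\Y-\tilde\X\bbeta\|^2+\lambda\|\bbeta\|_1\Big\}.
\end{equation}

\section{Theoretical results}\label{sec:theory}

We begin with the setting in which the error can be found exactly.

\begin{assumption}\label{as:gauss}
\begin{itemize}
\item[(i)] $\F$ and $\Z$ are nonrandom and arbitrary, $N>s$, and $p/s\to\infty$.
\item[(ii)] The rows of $\B$ are i.i.d.\ $\mathrm N(\bm0,\bm\Omega)$ for an arbitrary covariance matrix $\bm\Omega$. The entries of $\U$ are i.i.d.\ $\mathrm N(0,1)$.
\item[(iii)] The $\varepsilon_i/\sigma$ are i.i.d.\ from a fixed law with mean zero and variance one. The arrays $\B$, $\U$ and $\beps$ are independent.
\end{itemize}
\end{assumption}

Random factors that are independent of $(\B,\U,\beps)$ are covered by conditioning. They may be nonstationary, heavy-tailed, or rough functions of $Z$, and $K$ may exceed $n$. Probabilities under Assumption \ref{as:gauss} average over the loadings, with $\bbeta_0$ held fixed.

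The columns of $\tilde\X$ are i.i.d.\ $\mathrm N(\bm0,\Gam)$, where $\Gam=\I_N+\Q^\top\F\bm\Omega\F^\top\Q$. Let $\gamma_1\ge\dots\ge\gamma_N$ be the eigenvalues of $\Gam$, and put
\[
\Psi(t)=\sum_{i=s+1}^N\log(1+t\gamma_i),\qquad D(t)=t\Psi'(t)=\sum_{i=s+1}^N\frac{t\gamma_i}{1+t\gamma_i}.
\]
Define $\tau$ and the effective dimension $D$ by
\begin{equation}\label{eq:tau}
\Psi(\tau)=2H,\qquad D=D(\tau).
\end{equation}
For any nonnegative sequence $\delta_p\to0$, let $\mathcal G=\{g_0:\|\tilde{\bm g}\|^2\le\delta_p\sigma^2D\}$. This class contains the spline space.

\subsection{Estimation error}

\begin{theorem}\label{th:exact}
Suppose that Assumption \ref{as:gauss} holds and $D/s\to\infty$.
\begin{itemize}
\item[(i)] For all fixed $a'>a>1$,
\[
\sup_{\bbeta_0\in\Theta_s,\ g_0\in\mathcal G}\Pr\big(\|\hat\bbeta_a-\bbeta_0\|^2>a'\sigma^2\tau\big)\to0 .
\]
\item[(ii)] If the errors are Gaussian, then for every fixed $a'<1$,
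\[
\inf_{\bar\bbeta}\ \sup_{\bbeta_0\in\Theta_s,\ g_0\in\mathcal G}\Pr\big(\|\bar\bbeta-\bbeta_0\|^2>a'\sigma^2\tau\big)\to1 .
\]
The infimum is over all estimators, including those that know $\F$, $\B$, $\bm\Omega$ and $\sigma$.
\end{itemize}
\end{theorem}

\begin{remark}
Equation \eqref{eq:tau} has the following interpretation. At squared signal size $\sigma^2t$, the $i$th eigendirection of $\Gam$ is a Gaussian channel of capacity $\frac12\log(1+t\gamma_i)$. Locating the support takes about $H$ nats. The $s$ strongest channels are spent on the $s$ unknown amplitudes. The threshold for binary coefficients in \citet{reeves} involves no such deletion. Here the deletion is what produces the term $(K-s)_+$ in \eqref{eq:R}.
\end{remark}

When the effective dimension is only of order $s$, the same equation gives the rate.

\begin{theorem}\label{th:rate}
Suppose that Assumption \ref{as:gauss} holds, $s\to\infty$, and $D(\tau_0)\ge c_0s$ for a fixed $c_0\in(0,1]$, where $\Psi(\tau_0)=H$. For every fixed $a\ge a_0(c_0)$,
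\[
\|\hat\bbeta_a-\bbeta_0\|^2=\OP(\sigma^2\tau)
\]
uniformly over $\Theta_s\times\mathcal G$. If the errors are Gaussian, then
\[
\lim_{c\downarrow0}\ \liminf_{p\to\infty}\ \inf_{\bar\bbeta}\sup_{\bbeta_0\in\Theta_s,\ g_0\in\mathcal G}\Pr\big(\|\bar\bbeta-\bbeta_0\|^2>c\sigma^2\tau\big)=1 .
\]
\end{theorem}

\subsection{Effect of the number of factors}

\begin{corollary}\label{cor}
Let the entries of $\F$ be i.i.d.\ $\mathrm N(0,1)$ and independent of $\Z$. Suppose that Assumption \ref{as:gauss} holds given $(\F,\Z)$, with $\bm\Omega=\theta\I_K$, $\theta>0$, fixed $\sigma$ and $H=o(n)$. Fix $r>1/2$, choose $M_n$ as in \eqref{eq:spline}, and let $R$ solve \eqref{eq:R}. Given $(\F,\Z)$ in a set of probability tending to one, the following hold with $\tau$ replaced by $R/n$ and $\mathcal G$ by $\mathcal H_r$.
\begin{itemize}
\item[(i)] If $(R+K)/s\to\infty$, the conclusions of Theorem \ref{th:exact} hold.
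\item[(ii)] If $s\to\infty$ and $K\ge(1+c)s$ for a fixed $c>0$, the conclusions of Theorem \ref{th:rate} hold.
\end{itemize}
The lower bounds remain true when $g_0=0$ is known.
\end{corollary}

For fixed $K$ and $\theta$, the minimax error is therefore $\{2+o(1)\}\sigma^2s\log(p/s)/n$. To see the effect of growing $K$, fix $\theta$, let $s\sim p^\alpha$ with $\alpha\in(0,1)$, and let $K/s\to\kappa\in[0,\infty]$. With $\kappa^*=(2-\alpha)/\alpha$,
\begin{equation}\label{eq:phases}
R\sim\begin{cases}
2(1-\alpha)s\log p,&\kappa\le1,\\
\alpha(\kappa^*-\kappa)s\log p,&1<\kappa<\kappa^*,\\
\theta^{-1}\{(ep/s)^{2s/(K-s)}-1\},&\kappa>\kappa^*.
\end{cases}
\end{equation}
The constant begins to improve at $K=s$, and the rate at $K=\kappa^*s$. When $K/H\to\infty$, the last line is asymptotic to $2H/(\theta K)$. The corollary gives the exact constant for $\kappa<\kappa^*$ and for $\kappa=\infty$, and the rate for all other $\kappa$.

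We next show that factor adjustment loses the improvement in rate. Let $\hat{\bm P}$ project onto the leading $\hat K\ge\min(K,n)$ eigenvectors of $\X\X^\top$, where $\hat K$ may depend on $\X$. Call an estimator \emph{factor-adjusted} if it is a function of $\X$, $\Z$ and $(\I-\hat{\bm P})\Y$. The estimator (2.5) of \citet{shi} is of this form.

\begin{proposition}\label{pr:adjust}
Under Assumption \ref{as:gauss} with Gaussian errors and $g_0=0$, every factor-adjusted estimator $\bar\bbeta$ satisfies
\[
\liminf_{p\to\infty}\sup_{\bbeta_0\in\Theta_s}\Pr\Big(\|\bar\bbeta-\bbeta_0\|^2>\frac{\sigma^2H}{32n}\Big)\ge\frac34 .
\]
\end{proposition}

\subsection{Estimation error under deterministic loadings}

We now drop Gaussianity and treat $\B$ as nonrandom. Put $|\bh|_{\B}^2=\|\bh\|^2+\|\B^\top\bh\|^2$.

\begin{assumption}\label{as:sub}
The $(\bm f_i,\bm u_i,Z_i,\varepsilon_i)$ are i.i.d., and the following hold for a fixed $C_0$.
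\begin{itemize}
\item[(i)] The vector $\bm w=(\bm f^\top,\bm u^\top)^\top$ is centered, $\|\bm w\|_{\psi_2}\le C_0$, and $\mathrm{Cov}\{\bm w-\E(\bm w\mid Z)\}\succeq C_0^{-1}\I$.
\item[(ii)] The error is centered and independent of $(\bm w,Z)$, with $\|\varepsilon\|_{\psi_2}\le C_0\sigma$.
\item[(iii)] $H+M_n=o(n)$ and $\|\tilde{\bm g}\|^2=\OP(\sigma^2H)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{th:lasso}
Suppose that Assumption \ref{as:sub} and one of the following conditions hold.
\begin{itemize}
\item[(a)] $K\le C_0H$, the matrix $\B$ is arbitrary, and $\nu=1$.
\item[(b)] $K$ is arbitrary, and for some $\nu>0$ we have $C_0^{-1}\nu\|\bh\|\le|\bh|_{\B}\le C_0\nu\|\bh\|$ whenever $\|\bh\|_1\le7\sqrt s\|\bh\|$.
\end{itemize}
There is $A_0=A_0(C_0)$ such that, for $\lambda\ge A_0\sigma\nu\sqrt{\log(ep/s)/n}$ and uniformly over $\bbeta_0\in\Theta_s$,
\[
\|\hat\bbeta^{\rm L}-\bbeta_0\|=\OP(\lambda\sqrt s/\nu^2),\qquad \|\hat\bbeta^{\rm L}-\bbeta_0\|_1=\OP(\lambda s/\nu^2).
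\]
\end{theorem}

\begin{remark}
With $M_n$ as in \eqref{eq:spline}, part (a) covers the setting of Theorem 4.1 of \citet{shi}, provided that their condition that $\bm f$ and $Z$ be uncorrelated is read as $\E(\bm f\mid Z)=\bm0$. The covariance in Assumption \ref{as:sub}(i) is then block diagonal, and their assumptions bound both blocks below. Part (a) needs no pervasiveness, no bound on $\|\bbeta_0\|_\infty$, and no smoothness of $\E(\bm u\mid Z)$.

Zero correlation with $Z$ alone would not identify $\bbeta_0$. Take a smooth centered $m(Z)$ uncorrelated with $Z$, and an independent centered $\xi$ of the same variance. Then $f=m(Z)+\xi$ and $u_1=m(Z)-\xi$ are uncorrelated, but $x_1=f+u_1$ is a function of $Z$.
\end{remark}

\begin{remark}\label{rem:fast}
Let the entries of $\B/\sqrt\theta$ be i.i.d.\ from a fixed centered sub-Gaussian law of variance one. The unit vectors of the cone in (b) have Gaussian width $O(\sqrt H)$. By the matrix deviation inequality \citep[Section 9.1]{vershynin}, with probability at least $1-2e^{-H}$ they all satisfy
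\[
\big|\,\|\B^\top\bh\|-\sqrt{\theta K}\,\big|\le C\sqrt{\theta H}.
\]
If $K\ge C'H$ with $C'$ large, (b) therefore holds with $\nu^2=1+\theta K$. The Lasso then has squared error $\OP[\sigma^2H/\{n(1+\theta K)\}]$. This is the order of $\sigma^2R/n$, so in this range the minimax rate of Corollary \ref{cor} is attained in polynomial time.
\end{remark}

\section{Conclusions and discussions}\label{sec:disc}

In FAPLM the factors carry information about the sparse coefficient. In the Gaussian setting, equation \eqref{eq:tau} measures this information, and projecting the factors out can cost a power of $p$. The gain rests on the identity $\bm\varphi_0=\B^\top\bbeta_0$. Our results say nothing against factor adjustment when the factors are confounders with unrestricted effects.

Several questions remain. The aggregated estimator needs $s$ and enumerates all supports, and we do not know whether its rate is attainable in polynomial time for $\kappa^*s<K\ll H$. We have not found the constant when $D\asymp s$. Exact results for correlated idiosyncratic components, or for a prescribed loading matrix, are also outside the scope of our theorems.

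\appendix
\section*{Supplementary Material}

\section{Proofs of the main results}

By scaling, we take $\sigma=1$. For $t\ge0$ put
\[
\V_t=(\I+t\Gam)^{-1},\qquad \Lam_t=\I-\V_t=t\Gam\V_t,\qquad d_t=\tr\Lam_t .
\]
The function $\Psi$ is concave and $D(t)$ is increasing. Hence, for $b\ge1$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:elem}
\begin{gathered}
D(t)\le D(bt)\le bD(t),\qquad D(t)\log b\le\Psi(bt)-\Psi(t)\le(b-1)D(t),\\
\Psi((1-\delta)t)\le\Psi(t)-\delta D(t),\qquad D(t)\le\Psi(t),\qquad D(t)\le d_t\le D(t)+s .
\end{gathered}
\end{equation}
We use two standard facts repeatedly. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Also, for any two laws and any event $\mathcal A$,
\begin{equation}\label{eq:fano}
P_1(\mathcal A)\log\{1/P_0(\mathcal A)\}\le\KL(P_1\|P_0)+\log2 .
\end{equation}

\subsection{Upper bounds in Theorems \ref{th:exact} and \ref{th:rate}}

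Take any sequence $(\bbeta_0,g_0)\in\Theta_s\times\mathcal G$, and a set $S$ of size $s$ containing the support of $\bbeta_0$. Write $\be=\tilde{\bm g}+\tilde\beps$. For $|S'|=s$ put
\[
\bh^{S'}=(\bbeta_0-\bb^{S'})_S,\qquad z_{S'}=\|\bh^{S'}\|/\sqrt\tau .
\]

\emph{Step 1: a bound for all competing supports.} Condition on $(\tilde\X_S,\be)$. Let $S'\ne S$ and $T=S\cap S'$. The vector $\be+\tilde\X_S\bh^{S'}$ lies in the span of the columns of $\tilde\X_T$ and the vector $\be+\tilde\X_{S\setminus T}(\bbeta_0)_{S\setminus T}$. This space is fixed by the conditioning and has dimension at most $|T|+1$. The residual of $\bb^{S'}$ is $\be+\tilde\X_S\bh^{S'}$ minus a combination of the $s-|T|$ independent columns indexed by $S'\setminus S$.

Apply Lemma \ref{lem:false} and a union bound over at most $e^H$ sets. We get
\begin{equation}\label{eq:allS}
\RSS_{S'}\ge\|\V_t^{1/2}(\be+\tilde\X_S\bh^{S'})\|^2\quad\text{for all }S',
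\end{equation}
except with probability at most
\begin{equation}\label{eq:fail}
\exp\big\{H+4s/\eta-\tfrac12\Psi((1-\eta)^2t)\big\}.
\end{equation}
For $S'=S$, \eqref{eq:allS} holds because $\V_t\preceq\I$. Now use $\RSS_S\le\|\be\|^2$ and Lemma \ref{lem:true} with $\G=\tilde\X_S$. For any $\epsilon\in(0,1)$,
\begin{equation}\label{eq:key}
\RSS_{S'}-\RSS_S\ge(1-\epsilon)\frac\tau t\varsigma_t^2z_{S'}^2-\epsilon^{-1}\|\bm J_t\V_t^{1/2}\be\|^2-\be^\top\Lam_t\be .
\end{equation}

Let $\bm P_S$ project onto the range of $\tilde\X_S$. Both $\bm P_S$ and $\bm J_t\V_t^{1/2}$ are contractions of rank $s$ independent of $\beps$. Also $\tilde\X_S^\top\tilde\X_S\succeq\tilde\X_S^\top\V_t\tilde\X_S\succeq(\varsigma_t^2/t)\I$. Therefore
\begin{equation}\label{eq:small}
\|\bm J_t\V_t^{1/2}\be\|^2+\|\bm P_S\be\|^2=\OP(s)+o(D),\qquad \|\bb^S-\bbeta_0\|^2\le t\|\bm P_S\be\|^2/\varsigma_t^2 .
\end{equation}

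\emph{Step 2: Theorem \ref{th:exact}(i).} Take $\eta=\sqrt{s/D}\to0$ and $t=\tau e^{10\eta}/(1-\eta)^2$. By \eqref{eq:elem}, the bound \eqref{eq:fail} is at most $e^{-\sqrt{sD}}\to0$. We have $t\sim\tau$ and $d_t\sim D$, so Lemma \ref{lem:true} gives $\varsigma_t^2\ge\{1-\oP(1)\}D$.

The matrix $\bm A=\Q\Lam_t\Q^\top$ satisfies $\bm0\preceq\bm A\preceq\I$ and $\tr\bm A=d_t\to\infty$. The off-diagonal part of $\beps^\top\bm A\beps$ has variance at most $2d_t$. The diagonal part divided by $d_t$ tends to one, by the weak law for weighted averages whose largest weight vanishes. Since $\|\tilde{\bm g}\|^2=o(D)$, it follows that $\be^\top\Lam_t\be=\{1+\oP(1)\}D$.

Fix $\epsilon>0$ with $a(1-2\epsilon)>1$ and $a(1+\epsilon)<a'$. By \eqref{eq:key} and \eqref{eq:small}, with probability tending to one,
\[
\RSS_{S'}-\RSS_S\ge D\{(1-2\epsilon)z_{S'}^2-1-\epsilon\}\quad\text{for all }S'.
\]
Moreover $\|\bb^S-\bbeta_0\|^2=\oP(\tau)$, and $\hat\mu=\{1+\oP(1)\}D/\tau$ by Lemma \ref{lem:plug}. Thus
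\[
\frac{q_S}\tau\le\sup_{z\ge0}\Big[\{z+\oP(1)\}^2-\{a+\oP(1)\}\{(1-2\epsilon)z^2-1-\epsilon\}\Big]=a(1+\epsilon)+\oP(1),
\]
where the $\oP(1)$ terms do not depend on $z$. Lemma \ref{lem:center} and the triangle inequality finish the proof.

\emph{Step 3: Theorem \ref{th:rate}.} Here $D\ge c_0s$. Take $\eta=\epsilon=1/2$ and $t=4e^{18/c_0}\tau$. Then \eqref{eq:fail} is at most $e^{-s}$, and $d_t=O(D)$.

We claim that $d_t\ge s+D/2$ eventually. If $\tau\gamma_s\ge2/c_0$, then $d_t\ge d_\tau\ge(1-c_0/2)s+D\ge s+D/2$. Otherwise $2H=\Psi(\tau)\le(1+2/c_0)D$. Since $H/s\to\infty$, this forces $D\ge2s$ eventually, and the claim follows from $d_t\ge D$.

Lemma \ref{lem:true} now gives $\varsigma_t^2\ge cD$ with probability tending to one. Markov's inequality gives $\be^\top\Lam_t\be=\OP(D)$. By \eqref{eq:key} and \eqref{eq:small},
\[
\RSS_{S'}-\RSS_S\ge D\{c_1z_{S'}^2-\OP(1)\}
\]
uniformly in $S'$, with $c_1=c_1(c_0)\in(0,1)$, and $\|\bb^S-\bbeta_0\|^2=\OP(\tau)$. For $a\ge3/c_1$, Lemma \ref{lem:plug} yields $q_S=\OP(\tau)$. Lemma \ref{lem:center} completes the proof. \qed

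\subsection{Lower bounds in Theorems \ref{th:exact} and \ref{th:rate}}

\emph{Step 1: reduction.} Give $\bbeta_0$ the prior of Lemma \ref{lem:kl}. Independently, let $g_0$ be a random spline with $\bm g\sim\mathrm N(\bm0,L^2(\I-\Q\Q^\top))$, so that $\tilde{\bm g}=\bm0$. Replace $(\I-\Q\Q^\top)\Y$ by $\bm g$. For fixed $p$, this changes the joint law of $(\bbeta_0,\B,\X,\Y)$ by a total variation distance that tends to zero as $L\to\infty$. Given $\tilde\X$, the pair $(\B,\X)$ is independent of $(\bbeta_0,\tilde\Y)$. It is therefore enough to bound the Bayes probability of success of randomized estimators based on $(\tilde\X,\tilde\Y)$. Lemma \ref{lem:hold} does this.

\emph{Step 2: Theorem \ref{th:exact}(ii).} Fix $\delta\in(0,1)$ with $(1-\delta)^2>a'$. Take $\rho=(1-\delta)\tau$ and $m=\lfloor\delta D\rfloor$. Then $\Psi(\rho)+m\le2H$ by \eqref{eq:elem}. In Lemma \ref{lem:hold} we have $\eta\to0$, and the probability bound is $O(\delta^{-2}\sqrt{s/D})\to0$.

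\emph{Step 3: Theorem \ref{th:rate}.} Fix $A\ge1$. Take $\delta=1/2$, $\rho=\frac12e^{-A^2/c_0}\tau$ and $m=\lfloor A\sqrt{sD}\rfloor$. Then $m\le D/2+A^2s$, and $m\le A\sqrt{2sH}\le H$ eventually. If $\rho\le\tau_0$, then $\Psi(\rho)\le H$. Otherwise $D(\rho)\ge c_0s$, and \eqref{eq:elem} gives
\[
\Psi(\rho)\le\Psi(\tau/2)-A^2s\le2H-D/2-A^2s .
\]
In both cases $\Psi(\rho)+m\le2H$. Since $D+s+m\le C(c_0)AD$, Lemma \ref{lem:hold} bounds the probability of a squared error at most $\rho/8$ by $C(c_0)/\sqrt A$. Let $A\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor} and of \eqref{eq:phases}}

Put $K_s=(K-s)_+$ and $\psi(x)=x+K_s\log(1+\theta x)$. We first show that for every fixed $\delta\in(0,1)$, with probability tending to one,
\begin{equation}\label{eq:sand}
\psi((1-\delta)x)\le\Psi(x/n)\le\psi((1+\delta)x),\qquad 0\le x\le4R .
\end{equation}
The matrix $\Q^\top\F$ is standard Gaussian and $N\sim n$. By passing to subsequences, it suffices to treat two cases.

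If $K=o(n)$, then $\gamma_i=1+\theta n\{1+\oP(1)\}$ uniformly in $i\le K$, and $\gamma_i=1$ for $i>K$. Since $x/n\le8H/n\to0$, \eqref{eq:sand} follows.

If $K\ge cn$, then $\theta R\le e^{2H/K_s}-1\to0$. Hence $\psi(x)\sim x(1+\theta K)$ uniformly on $(0,8R]$, and $R(1+\theta K)=O(H)$. Also $\gamma_1=\OP(1+\theta K)$ and $\tr\Gam=\{1+\oP(1)\}n(1+\theta K)$. Thus $R\gamma_1/n=\oP(1)$ and $s\gamma_1=\oP(\tr\Gam)$. It follows that $\Psi(x/n)=\{1+\oP(1)\}x(1+\theta K)$ uniformly, which gives \eqref{eq:sand}.

Work on the event \eqref{eq:sand}, with $\delta\to0$ slowly enough. Then $n\tau\sim R$. For $x\le2R$, \eqref{eq:elem} gives
\[
D(x/n)\ge\Psi(2x/n)-\Psi(x/n)\ge\psi(1.8x)-\psi(1.2x)\ge x\psi'(x)\log1.5 .
\]
Considering $\theta x\le1$ and $\theta x>1$ separately, we see that $x\psi'(x)\ge\max[x,\frac12\min\{\psi(x),K_s\}]$. We also have $\psi(n\tau_0)\ge H/2$. Consequently
\[
D\ge cR,\qquad D\ge D(\tau_0)\ge c\min(H,K_s).
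\]
As $H/s\to\infty$, this verifies the condition of Theorem \ref{th:exact} in case (i) and of Theorem \ref{th:rate} in case (ii). In both cases $D\to\infty$, so \eqref{eq:spline} gives $\mathcal H_r\subset\mathcal G$ for a suitable $\delta_p$. This proves the upper bounds. The same calculation applies with $M_n=0$, where the prior on $g_0$ is the point mass at zero. This proves the lower bounds.

For \eqref{eq:phases}, note that $2H-K_s\log(1+2\theta H)\le R\le2H$. If $\kappa<\kappa^*$, this gives $R\asymp H$ and $\log(1+\theta R)\sim\alpha\log p$. Substitution in \eqref{eq:R} yields the first two lines. If $\kappa>\kappa^*$, then $1+\theta R\le e^{2H/K_s}=o(s)$, so $R=o(K_s)$ and $R=o(H)$. The third line follows from $1+\theta R=e^{(2H-R)/K_s}$. \qed

\subsection{Proof of Proposition \ref{pr:adjust}}

As in \citet{candes}, we bound the information by a Frobenius norm. Let $\hat\U=(\I-\hat{\bm P})\X$. The Eckart--Young theorem gives $\|\hat\U\|_{\mathbb F}\le\|\U\|_{\mathbb F}$. Let $\bbeta_0$ have a uniformly random support of size $s$ and independent symmetric entries $\pm b$ on it, where $sb^2=H/(4n)$. The mutual information between $\bbeta_0$ and $(\X,(\I-\hat{\bm P})\Y)$ is at most
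\[
\tfrac12\E\|\hat\U\bbeta_0\|^2=\frac{sb^2}{2p}\E\|\hat\U\|_{\mathbb F}^2\le H/8 .
\]
Two points of the prior that lie in one ball of squared radius $sb^2/8$ share at least $3s/4$ support elements. Such a ball therefore has prior mass at most $2^s(s/p)^{3s/4}$, which is eventually below $e^{-H/2}$. Apply \eqref{eq:fano} to the joint law and the product of its marginals. The probability that $\|\bar\bbeta-\bbeta_0\|^2\le H/(32n)$ is at most $1/4+o(1)$. \qed

\subsection{Proof of Theorem \ref{th:lasso}}

The tuning level is that of \citet{bellec}, and Step 2 is a conditional form of the small-ball method of \citet{mendelson}. Let $\bm x^*=\bm x-\E(\bm x\mid Z)$, and let $\mathcal S$ be the set of $s$-sparse unit vectors. The variable $\bh^\top\bm x^*$ has second moment at least $|\bh|_{\B}^2/C_0$ and $\psi_2$ norm at most $2C_0|\bh|_{\B}$. H\"older's inequality gives $\E|\bh^\top\bm x^*|\ge c|\bh|_{\B}$. So, in case (a),
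\begin{equation}\label{eq:need}
K\le CH,\quad \|\bm f\|_{\psi_2}\le C,\quad \sup_{\bh\in\mathcal S}\|\bh^\top\bm u\|_{\psi_2}\le C,\quad \inf_{\bh\in\mathcal C}\E|\bh^\top\bm x^*|\ge c,
\end{equation}
where $\mathcal C=\{\bh:|\bh|_{\B}=1,\ \|\bh\|_1\le7\sqrt s\}$. In case (b), \eqref{eq:need} holds for $\bm x/\nu$, regarded as an idiosyncratic component with no factors. This rescaling replaces $(\bbeta_0,\lambda)$ by $(\nu\bbeta_0,\lambda/\nu)$. It thus suffices to prove the result for $\nu=1$ under \eqref{eq:need}.

\emph{Step 1: the noise.} Splitting the ordered entries of $\bh$ into blocks of size $s$ shows that $\bh\in(\|\bh\|+\|\bh\|_1/\sqrt s)\,\mathrm{conv}(\mathcal S)$. In particular $\mathcal C\subset8\,\mathrm{conv}(\mathcal S)$. Taking a $1/4$-net on each support gives a net of $\mathcal S$ with at most $e^{CH}$ points. Sub-Gaussian tails and union bounds over nets show that, with probability tending to one,
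\[
\|\F\|+\sup_{\bh\in\mathcal S}\|\U\bh\|\le C\sqrt n,\qquad \|\F^\top\Q\tilde\beps\|+\sup_{\bh\in\mathcal S}|\tilde\beps^\top\Q^\top\U\bh|\le C\sqrt{nH}.
\]
The second bound is obtained given the design, on the event that the first holds. For $A_0$ large, it follows that
\begin{equation}\label{eq:noise}
|\tilde\beps^\top\tilde\X\bh|\le n\lambda\sqrt s\,|\bh|_{\B}+\tfrac12n\lambda\|\bh\|_1\quad\text{for all }\bh .
\end{equation}
On the same event, $\sup_{\bh\in\mathcal C}\|\X\bh\|\le C_1\sqrt n$.

\emph{Step 2: a restricted eigenvalue.} Let $\mathcal V$ be the ball of radius $C_1\sqrt n$ in the range of $\bm\Pi$. Apply symmetrization and contraction given $\Z$, with independent random signs $\xi_i$, and then average over $\Z$:
\begin{align*}
\E\sup_{\bh\in\mathcal C,\bv\in\mathcal V}\Big|\|\X\bh-\bv\|_1-\E(\|\X\bh-\bv\|_1\mid\Z)\Big|
&\le4\,\E\sup_{\bh,\bv}\Big|\sum_i\xi_i(\bm x_i^\top\bh-v_i)\Big|\\
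&\le C\sqrt{n(K+H+M_n)}=o(n).
\end{align*}
Any integrable variable $\zeta$ and constant $v$ satisfy $\E|\zeta-v|\ge\frac12\E|\zeta-\E\zeta|$. Hence $\E(\|\X\bh-\bv\|_1\mid\Z)\ge\frac12\E(\|\X^*\bh\|_1\mid\Z)$, where $\X^*$ has rows $\bm x_i^{*\top}$. By Jensen's inequality and unconditional symmetrization,
\[
\E\sup_{\bh\in\mathcal C}\big|\E(\|\X^*\bh\|_1\mid\Z)-\E\|\X^*\bh\|_1\big|\le C\sqrt{n(K+H)}=o(n).
\]
By \eqref{eq:need}, $\inf_{\bh,\bv}\|\X\bh-\bv\|_1\ge cn$ with probability tending to one. Taking $\bv=(\I-\Q\Q^\top)\X\bh$ gives $\inf_{\bh\in\mathcal C}\|\tilde\X\bh\|\ge c\sqrt n$.

\emph{Step 3: conclusion.} Let $\bh=\hat\bbeta^{\rm L}-\bbeta_0$. The optimality conditions for \eqref{eq:lasso} give
\[
\|\tilde\X\bh\|^2\le(\tilde{\bm g}+\tilde\beps)^\top\tilde\X\bh+n\lambda(2\sqrt s\|\bh\|-\|\bh\|_1).
\]
With \eqref{eq:noise}, this yields
\begin{equation}\label{eq:basic}
\|\tilde\X\bh\|^2+n\lambda\|\bh\|_1\le\|\tilde{\bm g}\|^2+6n\lambda\sqrt s\,|\bh|_{\B}.
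\end{equation}
Note that $\|\tilde{\bm g}\|^2=\OP(n\lambda^2s)$. If $n\lambda\sqrt s|\bh|_{\B}\le\|\tilde{\bm g}\|^2$, then $|\bh|_{\B}=\OP(\lambda\sqrt s)$. Otherwise $\bh/|\bh|_{\B}\in\mathcal C$, and Step 2 gives $|\bh|_{\B}\le C\lambda\sqrt s$. In both cases \eqref{eq:basic} gives $\|\bh\|_1=\OP(\lambda s)$. \qed

\section{Technical lemmas}

In this section $\Gam$ may be any positive definite $N\times N$ matrix with $N>s$.

\begin{lemma}\label{lem:center}
For every $S$ of size $s$, $\|\hat\bbeta_a-\bb^S\|^2\le q_S$.
\end{lemma}

\begin{proof}
Use $S'$ as a competitor in $q_S$ and $S$ as a competitor in $q_{S'}$. The residual terms cancel on adding. Since $\bb^S-\bb^{S'}$ is supported on $S\cup S'$, we get $\|\bb^S-\bb^{S'}\|^2\le q_S+q_{S'}$. Hence
\[
\Phi(w)=\tfrac12\sum_{S,S'}w_Sw_{S'}\big(\|\bb^S-\bb^{S'}\|^2-q_S-q_{S'}\big)\le0 .
\]
The derivative of $\Phi$ at $\hat w$ towards the vertex $S$ equals $\|\hat\bbeta_a-\bb^S\|^2-q_S-\Phi(\hat w)$, and it is nonpositive.
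\end{proof}

The next lemma bounds how well columns outside the true support can fit a residual.

\begin{lemma}\label{lem:false}
Let $\mathcal E\subset\mathbb R^N$ be a fixed subspace of dimension $k$. Let $\G$ have $\ell\ge1$ independent $\mathrm N(\bm0,\Gam)$ columns, where $k+\ell\le s+1$. For $t>0$ and $\eta\in(0,1/2]$,
\[
\Pr\big(\exists\,\bv\in\mathcal E,\ \bb\in\mathbb R^\ell:\ \|\bv-\G\bb\|^2<\bv^\top\V_t\bv\big)\le\exp\big\{4s/\eta-\tfrac12\Psi((1-\eta)^2t)\big\}.
\]
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Choose a basis matrix $\bm E$ of $\mathcal E$ with $\bm E^\top\Lam_t\bm E=\I_k$, and write $\G=\Gam^{1/2}\W$. For $\bv=\bm E\bm c$,
\[
\|\bv-\G\bb\|^2-\bv^\top\V_t\bv=\|\bm c\|^2-2\bm c^\top\bm E^\top\G\bb+\|\G\bb\|^2 .
\]
The minimum over $\bm c$ is $t^{-1}\bb^\top\W^\top\bm L\W\bb$, where $\bm L=t\Gam^{1/2}(\I-\bm E\bm E^\top)\Gam^{1/2}$. The matrix $\bm P=\Lam_t^{1/2}\bm E\bm E^\top\Lam_t^{1/2}$ is an orthogonal projection of rank $k$, and
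\[
\I+\bm L=(\I+t\Gam)^{1/2}(\I-\bm P)(\I+t\Gam)^{1/2}.
\]
So $\bm L$ has the eigenvalue $-1$ with multiplicity $k$. By interlacing, its other eigenvalues, in decreasing order, are at least $t\gamma_{k+1},\dots,t\gamma_N$. By rotational invariance of $\W$, the probability in the lemma is at most
\[
\Pr\{\lambda_{\min}(\bm A)<\|\W_1\|^2\},\qquad \bm A=\W_2^\top\mathrm{diag}(t\gamma_i)_{i>k}\W_2 .
\]
Here $\W_1$ and $\W_2$ are independent standard Gaussian matrices of sizes $k\times\ell$ and $(N-k)\times\ell$. The matrix $\bm A$ is almost surely invertible.

Let $\bm\omega$ be an independent uniform unit vector in $\mathbb R^\ell$. The sphere is covered by $(3/\sqrt\eta)^\ell$ caps of radius $\sqrt\eta$. Thus, given $(\W_1,\W_2)$, the vector $\bm\omega$ lies within $\sqrt\eta$ of a unit eigenvector for $\lambda_{\min}(\bm A)$ with probability at least $(\sqrt\eta/3)^\ell\ge e^{-s/\eta}$. When it does, $\bm\omega^\top\bm A^{-1}\bm\omega\ge(1-\eta)/\lambda_{\min}(\bm A)$. The law of $\bm A$ is invariant under orthogonal conjugation. With $\chi=1/(\bm A^{-1})_{11}$, we conclude that
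\begin{align*}
\Pr\{\lambda_{\min}(\bm A)<\|\W_1\|^2\}&\le e^{s/\eta}\Pr\{(1-\eta)\chi\le\|\W_1\|^2\}\\
&\le e^{s/\eta}\ \E e^{(1-\eta)\|\W_1\|^2/2}\ \E e^{-(1-\eta)^2\chi/2}.
\end{align*}

The variable $\chi$ is the squared distance from the first column of $\mathrm{diag}(t\gamma_i)_{i>k}^{1/2}\W_2$ to the span of the other $\ell-1$ columns. Given those columns, it is a weighted sum of independent $\chi_1^2$ variables. By interlacing, the weights are at least $t\gamma_{k+\ell},\dots,t\gamma_N$. As $k+\ell\le s+1$, the last expectation is at most $\exp\{-\frac12\Psi((1-\eta)^2t)\}$.

Finally, $\E\|\W_1\|\le\sqrt k+\sqrt\ell$ \citep[Section 7.3]{vershynin}. So $\zeta=(\|\W_1\|-\sqrt k-\sqrt\ell)_+$ has tail at most $e^{-x^2/2}$. Since $(1-\eta)\|\W_1\|^2\le(1-\eta^2)\zeta^2+2(s+1)/\eta$,
\[
\E e^{(1-\eta)\|\W_1\|^2/2}\le\eta^{-2}e^{(s+1)/\eta}\le e^{3s/\eta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:true}
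Let $\G=\Gam^{1/2}\W$, where $\W$ is an $N\times s$ standard Gaussian matrix, and let $t>0$. Let $\varsigma_t$ be the smallest singular value of $\Lam_t^{1/2}\W$, and let $\bm J_t$ project onto the range of $\V_t^{1/2}\G$. For all $\be$, $\bh$ and $\epsilon\in(0,1)$,
\[
\|\V_t^{1/2}(\be+\G\bh)\|^2-\|\be\|^2\ge(1-\epsilon)\varsigma_t^2\|\bh\|^2/t-\epsilon^{-1}\|\bm J_t\V_t^{1/2}\be\|^2-\be^\top\Lam_t\be .
\]
Moreover, $\Pr(\varsigma_t<\sqrt{d_t}-\sqrt s-1-x)\le e^{-x^2/2}$ for $x\ge0$.
\end{lemma}

\begin{proof}
Expand the square. The cross term is at least $-\epsilon\|\V_t^{1/2}\G\bh\|^2-\epsilon^{-1}\|\bm J_t\V_t^{1/2}\be\|^2$, and $t\G^\top\V_t\G=\W^\top\Lam_t\W$. This proves the first claim.

For the second, write $\varsigma_t=\min_{\bh}\max_{\bv}\bv^\top\W\bh$, where $\|\bh\|=1$ and $\bv$ ranges over the image of the unit ball under $\Lam_t^{1/2}$. Compare this process with $\bm\xi^\top\bv+\bm\xi'^\top\bh$, for independent standard Gaussian vectors $\bm\xi,\bm\xi'$. The increment variances of the second process exceed those of the first by $2(1-\bv^\top\bv')(1-\bh^\top\bh')$. This is nonnegative, and it vanishes when $\bh=\bh'$. Under these two conditions, the inequality of \citet{gordon} states that the first process has the larger expected min--max. Hence
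\[
\E\varsigma_t\ge\E\|\Lam_t^{1/2}\bm\xi\|-\sqrt s\ge\sqrt{d_t}-1-\sqrt s,
\]
because $\|\Lam_t^{1/2}\bm\xi\|$ has variance at most one. The claim follows since $\varsigma_t$ is $1$-Lipschitz in $\W$.
\end{proof}

\begin{lemma}\label{lem:plug}
Under Assumption \ref{as:gauss}, if $D\ge c_0s$ for a fixed $c_0>0$, then $\hat\tau/\tau\to1$ and $\hat\mu\tau/D\to1$ in probability.
\end{lemma}

\begin{proof}
Fix $b>0$ and put $t=b\tau$. Then $d_t=O(D)$ and $D\le2H=o(p)$. Write $\tilde\X=\Gam^{1/2}\W$ and $\bm\Delta=\Lam_t^{1/2}(\W\W^\top/p-\I)\Lam_t^{1/2}$, so that
\[
\I+t\tilde\X\tilde\X^\top/p=(\I+t\Gam)^{1/2}(\I+\bm\Delta)(\I+t\Gam)^{1/2}.
\]
The matrix $\bm\Delta$ is the error of the sample covariance of $p$ Gaussian vectors with covariance $\Lam_t\preceq\I$. The bound of \citet{kl} therefore gives $\E\|\bm\Delta\|\le C(\sqrt{d_t/p}+d_t/p)\to0$. Direct calculation gives $\E(\tr\bm\Delta)^2\le2d_t/p$ and $\E\|\bm\Delta\|_{\mathbb F}^2\le2d_t^2/p=o(D)$.

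When $\|\bm\Delta\|\le1/2$, we have $|\log\det(\I+\bm\Delta)|\le|\tr\bm\Delta|+\|\bm\Delta\|_{\mathbb F}^2$, and each $\log(1+t\hat\gamma_i)$ is within $2\|\bm\Delta\|$ of $\log(1+t\gamma_i)$. Subtracting the first $s$ terms from the log-determinants yields
\[
\hat\Psi(b\tau)-\Psi(b\tau)=\oP(D)\quad\text{for every fixed }b>0 .
\]
By \eqref{eq:elem}, $\hat\tau/\tau\to1$. The first line of \eqref{eq:elem} also holds for $\hat\Psi$ and $\hat D(t)=t\hat\Psi'(t)$. So for fixed $b>1$,
\[
\frac{\log b}{b-1}-\oP(1)\le\frac{\hat D(\tau)}D\le\frac{b-1}{\log b}+\oP(1).
\]
Letting $b\downarrow1$ gives $\hat D(\tau)/D\to1$, and hence $\hat D(\hat\tau)/D\to1$. Finally $\hat\mu=\hat D(\hat\tau)/\hat\tau$.
\end{proof}

The last two lemmas concern the model $\by=\X\bbeta+\be$, where $\X$ now has $p$ independent $\mathrm N(\bm0,\Gam)$ columns and $\be\sim\mathrm N(\bm0,\I_N)$. We compare it with a null model of nearly the same covariance, and then use extra observations to pass from divergence to estimation. This strategy is due to \citet{reeves}. The use of Jensen's inequality below is familiar from soft-covering arguments in information theory.

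\begin{lemma}\label{lem:kl}
Let $\rho>0$ satisfy $\Psi(\rho)\le2H$, and let $\eta\in(0,1/2]$. Let $\bbeta$ have a uniformly random support $S$ of size $s$, on which the $\beta_j\sqrt{s/\rho}$ are independent and uniform on $[1-\eta,1]$. Let $P_1$ be the law of $(\X,\by)$. Let $P_0$ be the law under which $\by\sim\mathrm N(\bm0,\I+\rho\Gam)$ is independent of $\X$. Then, for an absolute constant $C$,
\[
\KL(P_1\|P_0)\le C(\eta d_\rho+s/\eta).
\]
\end{lemma}

\begin{proof}
Rotate so that $\Gam=\mathrm{diag}(\gamma_i)$, and write $\X=\Gam^{1/2}\W$. Let $\phi_t$ be the density of $\mathrm N(\bm0,\I+t\Gam)$. Let $\E'$ average over an independent copy $\bbeta'$ of $\bbeta$, with support $S'$. Put $T=S\cap S'$, $k=|T|$ and $\rho_k=(1-k/s)\rho$.

\emph{Step 1: integrating out the other columns.} Jensen's inequality over $\X_{S^c}$, given $(\bbeta,\X_S,\be)$, gives
\[
\KL(P_1\|P_0)=\E\log\frac{\E'\phi_0(\by-\X\bbeta')}{\phi_\rho(\by)}\le\E\log\frac{\E'\phi_b(\by-\X_T\bbeta'_T)}{\phi_\rho(\by)},
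\]
where $b=\|\bbeta'_{S'\setminus S}\|^2\in[(1-\eta)^2\rho_k,\rho_k]$. The derivative of $\log\det(\I+t\Gam)$ is $d_t/t$, and $\V_b\succeq\V_{\rho_k}$. Hence $\phi_b\le e^{2\eta d_\rho}\phi_{\rho_k}$.

The uniform density on $[1-\eta,1]$ is at most $5/\eta$ times the standard normal density. So, given $S'$, the average of $\phi_{\rho_k}(\by-\X_T\bbeta'_T)$ is at most $(5/\eta)^s$ times the $\mathrm N(\bm0,\bm C_T)$ density at $\by$, where
\[
\bm C_T=\I+\rho_k\Gam+(\rho/s)\X_T\X_T^\top .
\]
There are $2^s$ possible sets $T$, and each has probability at most $(s/p)^k$. Also $\E(\by^\top\V_\rho\by-\|\be\|^2)\le0$, because $\|\bbeta\|^2\le\rho$. It follows that
\begin{equation}\label{eq:klsplit}
2\KL(P_1\|P_0)\le4\eta d_\rho+2s\log(10/\eta)+\E\max_{T\subset S}I_T+\E\max_{T\subset S}I'_T,
\end{equation}
where
\[
I_T=\log\frac{\det(\I+\rho\Gam)}{\det\bm C_T}-2k\log\frac ps,\qquad I'_T=\|\be\|^2-\by^\top\bm C_T^{-1}\by .
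\]

\emph{Step 2: the determinants.} Put $\vartheta_i=\rho\gamma_i/(1+\rho_k\gamma_i)$, which is nonincreasing in $i$. Let $j$ be the number of $i\le k$ with $\vartheta_i\ge1$, and let $\G_T$ consist of the first $j$ rows of $\W_T$. An empty determinant is taken to be one. Discarding the other rows gives
\begin{align*}
\frac{\det\bm C_T}{\det(\I+\rho_k\Gam)}&=\det\{\I_k+s^{-1}\W_T^\top\mathrm{diag}(\vartheta_i)\W_T\}\\
&\ge\det(\G_T\G_T^\top/s)\prod_{i\le j}\vartheta_i\ \ge\ 2^{-s}\det(\G_T\G_T^\top/s)\prod_{i\le k}(1+\vartheta_i).
\end{align*}
Now split the sum over $i$ of $\log\{(1+\rho\gamma_i)/(1+\rho_k\gamma_i)\}$ into three parts.
\begin{itemize}
\item Each term with $i\le k$ is at most $\log(1+\vartheta_i)$.
\item The terms with $k<i\le s$, if any, sum to at most $(s-k)\log\{s/(s-k)\}\le s$.
\item By concavity, the terms with $i>s$ sum to $\Psi(\rho)-\Psi(\rho_k)\le(k/s)\Psi(\rho)\le2k\log(ep/s)$.
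\end{itemize}
Therefore $I_T\le Cs-\log\det(\G_T\G_T^\top/s)$.

The determinant of $\G_T\G_T^\top$ is a product of independent $\chi^2_i$ variables with $k-j<i\le k$. Since $\E(\chi_i^2)^{-1/4}\le Ci^{-1/4}$,
\[
\E\det(\G_T\G_T^\top/s)^{-1/4}\le C^s(s^s/s!)^{1/4}\le e^{Cs}.
\]
Summing over $T$ and applying Jensen's inequality gives $\E\max_TI_T\le Cs$.

\emph{Step 3: the quadratic forms.} We have
\[
\by^\top\bm C_T^{-1}\by=\min_{\bm c}\big\{\|\V_{\rho_k}^{1/2}(\by-\X_T\bm c)\|^2+(s/\rho)\|\bm c\|^2\big\}.
\]
For $T=S$, it follows that $I'_T$ is at most the squared norm of the projection of $\be$ onto the range of $\X_S$. This has mean $s$.

For $k<s$, write $\by-\X_T\bm c=\be+\X_S\bh$, and note that $\|\bh\|^2\ge(1-\eta)^2\rho_k$. Let $\zeta$ be the largest of the variables
\[
\|\Lam_t^{1/2}\be\|-\sqrt{d_t},\qquad \sqrt{d_t}-\varsigma_t,\qquad \|\bm J_t\V_t^{1/2}\be\|,\qquad t\in\{\rho_0,\dots,\rho_{s-1}\},
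\]
in the notation of Lemma \ref{lem:true} with $\G=\X_S$. Each of these $3s$ variables exceeds $\sqrt s+1+x$ with probability at most $e^{-x^2/2}$, so $\E\zeta^2\le Cs$. That lemma, with $t=\rho_k$ and $\epsilon=\eta$, gives
\[
I'_T\le(\sqrt{d_t}+\zeta)^2-(1-\eta)^3(\sqrt{d_t}-\zeta)_+^2+\zeta^2/\eta\le C(\eta d_\rho+\zeta^2/\eta).
\]
Thus $\E\max_TI'_T\le C(\eta d_\rho+s/\eta)$. Substitution in \eqref{eq:klsplit} completes the proof.
\end{proof}

\begin{lemma}\label{lem:hold}
Let $\rho>0$ and an integer $m\ge1$ satisfy $\Psi(\rho)+m\le2H$. Use the prior of Lemma \ref{lem:kl} with $\eta=\frac12\sqrt{s/(D+s+m)}$. For every $\delta\in(0,1)$ and every randomized estimator $\bar\bbeta(\X,\by)$,
\[
\Pr\big\{\|\bar\bbeta-\bbeta\|^2\le(1-\delta)(1-\eta)^2\rho\big\}\le\frac{C\sqrt{s(D+s+m)}}{\delta m},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume $\delta m\ge96$, since otherwise the bound is trivial. Append $m$ observations $\by'=\rho^{-1/2}\W'\bbeta+\be'$, where $\W'$ and $\be'$ are independent and standard Gaussian. The enlarged model has column covariance $\Gam\oplus\rho^{-1}\I_m$. Its value of $\Psi(\rho)$ is at most the original value plus $m\log2$, and so at most $2H$. Its value of $d_\rho$ is at most $D+s+m$, because $\rho\le\tau$. For the enlarged laws, Lemma \ref{lem:kl} gives
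\[
\KL(P_1\|P_0)\le C\sqrt{s(D+s+m)} .
\]

Let $\bm\omega=\bar\bbeta/\|\bar\bbeta\|$, with a fixed unit vector used if $\bar\bbeta=\bm0$. Consider the event
\[
\mathcal A=\{\by'^\top\W'\bm\omega\ge m\sqrt\delta/4\}.
\]
Under $P_0$, the vectors $\by'\sim\mathrm N(\bm0,2\I_m)$ and $\W'\bm\omega\sim\mathrm N(\bm0,\I_m)$ are independent. Their inner product has moment generating function $(1-2x^2)^{-m/2}\le e^{2mx^2}$ for $|x|\le1/2$. Hence $P_0(\mathcal A)\le e^{-\delta m/128}$.

Let $\pi$ be the probability in the lemma. On that event $\|\bar\bbeta-\bbeta\|^2\le(1-\delta)\|\bbeta\|^2$, which implies $\bm\omega^\top\bbeta\ge\sqrt\delta\|\bbeta\|\ge\sqrt{\delta\rho}/2$. Given such a pair $(\bbeta,\bar\bbeta)$, the statistic $\by'^\top\W'\bm\omega$ is a sum of $m$ independent terms, each with mean at least $\sqrt\delta/2$ and variance at most $3$. By Chebyshev's inequality, $\mathcal A$ has conditional probability at least $1-48/(\delta m)\ge1/2$. So $P_1(\mathcal A)\ge\pi/2$, and \eqref{eq:fano} gives $\pi\delta m/256\le\KL(P_1\|P_0)+\log2$.
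\end{proof}

\end{document}
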